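# TWO VIEWS ENCODE THE POSTERIOR: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view self-supervised learning (SSL) never observes the latent variable behind its views. De Llanza Varona, Singh and Buckley argue that an optimal multi-view information bottleneck representation is nevertheless an invertible transformation of the Bayesian posterior. We give a short proof, based on one second-moment identity and one comparison of encoders. It uses no theorem about sufficient statistics and does not need their likelihood-ratio assumption. The original statement needs one correction: the trade-off parameter $\beta$ must be allowed to be infinite. We give two models that satisfy all the original assumptions and in which every finite $\beta$ fails. With this correction we prove the theorem for every model in its original scope. We obtain a finite $\beta$ for finite view spaces, and in any other model where one is possible. The same identity proves the companion result for InfoNCE.

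## 1 INTRODUCTION

Multi-view SSL trains an encoder to keep whatever one view of a datum says about a second view. When the views are noisy, the latent variable cannot be read off either of them, and the most an encoder can retain about it is a posterior distribution. The main result of De Llanza Varona, Singh & Buckley (henceforth DSB), their Proposition 1, says that the multi-view information bottleneck retains this posterior and nothing else.

Their proof, the only one we know, shows separately that the posterior parameter and the learned representation are minimal sufficient statistics. It passes through five lemmas, a proposition and a corollary. It draws on the factorisation criterion, the information criterion of Kullback & Leibler (1951), the pairwise sufficiency theorem of Halmos & Savage (1949), and the bottleneck analysis of Shamir et al. (2010). Its central step varies the prior over two-point distributions, although the encoder was optimised for a single prior.

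In this work we keep the prior fixed and look at the error made by computing a posterior probability from the representation instead of the view. The covariance of this error across the two views is the mean of a square. An encoder that is sufficient for the second view makes this covariance zero, which forces the error itself to vanish. Comparing the encoder with the posterior parameter then gives invertibility. The whole proof is in Appendices A.1 and A.2.

### 1.1 Related work

**Positivity of the two-view kernel.** The identity $\mathbb E[v(X)v(X')]=\mathbb E[\mathbb E[v(X)\mid\theta]^2]$ for conditionally i.i.d. variables is standard. In SSL it appears as the Gram form of the positive-pair kernel in Johnson et al. (2023), and as written here in Luthra et al. (2026). Our use of it is an instance of $\ker A^*A=\ker A$. What we add is its application to the posterior error.

**SSL and sufficiency.** Federici et al. (2020) introduced the multi-view bottleneck and obtained sufficiency for a label by assuming redundant views. Tosh et al. (2021) extract posterior information from contrastive representations in topic models. Xu & Zheng (2024) and Lin & Mei (2025) relate learned features to sufficiency for the paired variable.

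**Bottlenecks and minimality.** Shamir et al. (2010) characterise minimal sufficiency by a constrained bottleneck problem; see also Domb (2026). This constrained problem is what we call $\beta=\infty$, and our passage to finite $\beta$ is the usual exact-penalty argument. Amjad & Geiger (2020) and Cvitkovic & Koliander (2019) point out that deterministic encoders of continuous data typically have infinite compression cost. Our first toy model applies their observation.

## 2 BACKGROUND

### 2.1 Sufficiency

A latent variable $\theta$ is drawn from a prior $\pi$. Given $\theta$, the views $X,X'$ are independent with the same law $l(\cdot\mid\theta)$, obtained by averaging over augmentations. All spaces are standard Borel, and equalities between random variables hold almost surely. As in DSB, an encoder is a measurable function of a view. We write $T=t(X)$ and $U=u(X)$ for encoders $t$ and $u$.

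The information that $t$ loses about the second view is

$$\Delta(t)=I[X;X'\mid T].$$

It is zero exactly when $X$ and $X'$ are independent given $T$. Since $T$ is a function of $X$, we have $I[X;T\mid Z]=H[T\mid Z]$ for any $Z$. Here $H[T\mid Z]$ is the average Shannon entropy of the conditional law of $T$, and a law that is not discrete has infinite entropy. It is zero exactly when $T$ is a measurable function of $Z$. These facts and the chain rule are all the information theory that the main proof uses.

### 2.2 SSL Objectives

The multi-view bottleneck minimises

$$I[X;T\mid X']-\beta I[T;X'] \tag{1}$$

over a class $\mathcal F$ of encoders. Adding the constant $\beta I[X;X']$ turns this into

$$\mathcal L_\beta[t]=H[T\mid X']+\beta\,\Delta(t). \tag{2}$$

We work with (2), which remains meaningful when $I[X;X']=\infty$. We call $H[T\mid X']$ the *cost* of $t$. For $0<\beta<\infty$, a minimiser is required to have finite loss.

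At $\beta=\infty$ the penalty becomes the constraint $\Delta(t)=0$, under which the cost is minimised. Costs can be infinite, so we compare two encoders after cancelling what they share. Precisely, $t\in\mathcal F$ *minimises* $\mathcal L_\infty$ if $\Delta(t)=0$ and

$$H[T\mid U,X']\le H[U\mid T,X']\qquad\text{for all }u\in\mathcal F\text{ with }\Delta(u)=0. \tag{3}$$

By the chain rule, $H[T\mid X']+H[U\mid T,X']=H[U\mid X']+H[T\mid U,X']$. So (3) is the ordinary comparison $H[T\mid X']\le H[U\mid X']$ unless both costs are infinite.

For vector-valued encoders we also consider the InfoNCE objective (Oord et al., 2019) in the population form used by DSB,

$$\mathcal L_{NCE}[t]=-\mathbb E[t(X)^\top t(X')]+\ln\mathbb E\big[e^{t(X)^\top t(\tilde X)}\big], \tag{4}$$

where $\tilde X$ is an independent copy of $X$. Their Equation (12) has a minus sign in the exponent, while the bound they apply to it needs a plus sign. The calculation in Appendix A.3 works for either.

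## 3 THEORY

We need only the second of the two assumptions in DSB, and we weaken its continuity requirement to measurability.

**Assumption 1.** *There is a family of distributions $\{q_\lambda:\lambda\in\Lambda\}$, with $\Lambda\subset\mathbb R^d$, and a measurable map $\psi$ such that $\psi(x)$ is the unique $\lambda$ with $p(\theta\mid x)=q_\lambda(\theta)$.*

Write $S=\psi(X)$. DSB ask for $\mathcal F$ to be large enough. For us it is enough that $\psi\in\mathcal F$.

**Proposition 1** (Multiview Posteriors)**.** *Suppose Assumption 1 holds and $\psi\in\mathcal F$. There is a $\beta\in(0,\infty]$ such that $\mathcal L_\beta$ has a minimiser, and for every minimiser $t_\beta$ there is an invertible function $g$ with*

$$p(\theta\mid x)=q_{g(t_\beta(x))}(\theta)\quad\text{for almost every }x.$$

*One may take:*

1. *$\beta=\infty$, in every model;*
2. *any $\beta>\beta_0$, if $\beta_0$ is finite and some minimiser $t_0$ of $\mathcal L_{\beta_0}$ has $\Delta(t_0)=0$;*
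3. *any sufficiently large finite $\beta$, if the views take finitely many values.*

Invertible means that $g$ is a measurable bijection, with measurable inverse, between probability-one sets of values of $t_\beta(X)$ and of $S$.

By Lemma 1 below, every encoder that determines the posterior has $\Delta=0$. The condition in part 2 is therefore necessary for any finite $\beta$ to work. Section 4 shows that it can fail under the assumptions of DSB.

**Proof Sketch** Let $v(X)=P(\theta\in B\mid X)-P(\theta\in B\mid T)$. If $\Delta(t)=0$, then $v(X)$ is uncorrelated with $v(X')$. Their covariance is $\mathbb E[\mathbb E[v(X)\mid\theta]^2]$, so $v(X)$ is uncorrelated with every function of $\theta$. But its covariance with $1_B(\theta)$ is its own variance. Hence $v=0$, and $S$ is a function of $T$. Taking $u=\psi$ in (3) shows that $T$ is also a function of $S$. See Appendices A.1 and A.2 for the full proof.

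The same covariance governs InfoNCE. If it were positive, a small extra coordinate proportional to $v$ would lower the loss. This gives Proposition 2 of DSB.

**Proposition 2** (InfoNCE Posteriors)**.** *Suppose Assumption 1 holds, both terms of $\mathcal L_{NCE}[t]$ are finite, and the loss cannot be lowered by appending a bounded coordinate to $t$. Then there is a measurable $g$ with $p(\theta\mid x)=q_{g(t(x))}(\theta)$ for almost every $x$.*

This covers every finite-loss minimiser over encoders of unrestricted dimension. In particular it covers encoders that attain the Donsker–Varadhan lower bound $-I[X;X']$, which is the case treated in the proof of DSB. We do not need that bound to be attained.

## 4 EXAMPLES

Besides Assumption 1 with a continuous $\psi$, DSB assume that $l(x\mid\theta_1)/l(x\mid\theta_2)$ is non-constant in $x$ for distinct $\theta_1,\theta_2$. Both models below satisfy these assumptions and have $I[X;X']<\infty$, so (1) and (2) have the same minimisers. We let $\mathcal F$ contain all encoders. In neither model does a minimiser at finite $\beta$ determine the posterior. Thus the finite threshold asserted in Proposition 3 of DSB need not exist.

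### 4.1 Toy Model 1

Let $\theta\sim\mathcal N(0,1)$ and $X\mid\theta\sim\mathcal N(\theta,1)$. The posterior is $\mathcal N(x/2,1/2)$, so $S=X/2$. Also $I[X;X']=\frac12\ln\frac43$.

If $S$ is a function of $T$, then $H[T\mid X']\ge H[X\mid X']=\infty$. At every finite $\beta$, such an encoder loses to a constant one.

This model also explains the cancellation in (3). Append an independent noise coordinate to each view. The identity encoder and $\psi$ then both have $\Delta=0$ and infinite cost, although the identity is not a function of $S$. Comparing raw costs would leave them tied, whereas (3) rejects the identity.

### 4.2 Toy Model 2

The failure persists when all information quantities are finite and minimisers exist. Let $\theta$ be uniform on $[-1,1]$. Let the views take the values $\pm1/n$ for $n\ge2$, with

$$l(x\mid\theta)=p(x)(1+x\theta),\qquad p(\pm1/n)=2^{-n}.$$

Then $X$ has law $p$ and finite entropy. The posterior density is $(1+x\theta)/2$, so $S=X$. The ratio $l(\frac12\mid\theta)/l(-\frac12\mid\theta)$ is injective in $\theta$, which gives the likelihood-ratio assumption. The views have joint law $p(x)p(x')(1+xx'/3)$.

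Let $t_n$ merge $1/n$ with $-1/n$ and keep all other views distinct. On the event $|X|=1/n$, which has probability $w_n=2^{1-n}$, the sign of $X$ is uniform. Given $X'$ as well, the sign has probabilities $\frac12(1\pm X'/(3n))$. These tend to $\frac12$ uniformly, so the information $\varepsilon_n$ between the sign and $X'$ on this event tends to zero. Merging saves $w_n(\ln2-\varepsilon_n)$ in cost, and $\Delta(t_n)=w_n\varepsilon_n$. For any finite $\beta$, therefore,

$$\mathcal L_\beta[t_n]-\mathcal L_\beta[\psi]=w_n\big((1+\beta)\varepsilon_n-\ln2\big)<0\quad\text{for large }n.$$

An encoder that determines the posterior is injective, so it has the same loss as $\psi$. It is therefore not a minimiser.

To see that minimisers exist, list the views as $x_1,x_2,\dots$. After relabelling its values, any encoder has $t(x_i)\in\{1,\dots,i\}$, and so is a point of the compact space $\prod_i\{1,\dots,i\}$. Let $Y_m$ equal $0$ on the first $m$ views and $X$ elsewhere. If $t$ and $u$ agree on those views, then each of $T,U$ is a function of the other and $Y_m$. Their losses then differ by at most $(1+\beta)H[Y_m]$, which tends to zero. So the loss is continuous and attains its minimum.

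## 5 LIMITATIONS AND DISCUSSION

The proof depends on both views having the same conditional law, since this is what makes their covariance the mean of a square. It does not cover views from different modalities. Like the original results, ours concern population optima and give no way to compute $g$ without knowing the generative process. Finally, Section 4 shows a limit of the objective itself: with infinitely many possible views, every finite $\beta$ may trade part of the posterior for compression.

## REFERENCES

Rana Ali Amjad and Bernhard C. Geiger. Learning Representations for Neural Network-Based Classification Using the Information Bottleneck Principle. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42(9), 2020.

Milan Cvitkovic and Günther Koliander. Minimal Achievable Sufficient Statistic Learning, 2019. arXiv:1905.07822.

Miguel De Llanza Varona, Ryan Singh, and Christopher L. Buckley. Self-Supervised Learning Encodes Uncertainty.

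Yuval Domb. Why Self-Supervised Encoders Want to Be Normal, 2026. arXiv:2604.27743.

Marco Federici, Anjan Dutta, Patrick Forré, Nate Kushman, and Zeynep Akata. Learning Robust Representations via Multi-View Information Bottleneck, 2020. arXiv:2002.07017.

Paul R. Halmos and L. J. Savage. Application of the Radon-Nikodym Theorem to the Theory of Sufficient Statistics. *The Annals of Mathematical Statistics*, 20(2):225–241, 1949.

Daniel D. Johnson, Ayoub El Hanchi, and Chris J. Maddison. Contrastive Learning Can Find an Optimal Basis for Approximately View-Invariant Functions. In *ICLR*, 2023. arXiv:2210.01883.

S. Kullback and R. A. Leibler. On Information and Sufficiency. *The Annals of Mathematical Statistics*, 22(1):79–86, 1951.

Licong Lin and Song Mei. A Statistical Theory of Contrastive Learning via Approximate Sufficient Statistics, 2025. arXiv:2503.17538.

Achleshwar Luthra, Lucas Bryant, Tracy Zhu, and Tomer Galanti. Which Tasks Survive Self-Supervised Learning?, 2026. arXiv:2609.38393.

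Aaron van den Oord, Yazhe Li, and Oriol Vinyals. Representation Learning with Contrastive Predictive Coding, 2019. arXiv:1807.03748.

Ohad Shamir, Sivan Sabato, and Naftali Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411(29):2696–2711, 2010.

Christopher Tosh, Akshay Krishnamurthy, and Daniel Hsu. Contrastive Estimation Reveals Topic Posterior Information to Linear Models. *Journal of Machine Learning Research*, 22, 2021.

Xiangxiang Xu and Lizhong Zheng. Dependence Induced Representations, 2024. arXiv:2411.15328.

## A APPENDIX

### A.1 The Posterior Error

For an encoder $t$ and a Borel set $B$ of latent values, define

$$v_B(x)=P(\theta\in B\mid X=x)-P(\theta\in B\mid T=t(x)).$$

Then $|v_B|\le1$ and $\mathbb E[v_B(X)\mid T]=0$.

**Lemma 1** (Posterior error)**.** *Under Assumption 1, the following are equivalent:*

- *(a) $\Delta(t)=0$;*
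- *(b) $\mathbb E[v_B(X)v_B(X')]\le0$ for every $B$;*
- *(c) $S=g(T)$ for some measurable $g$.*

*Proof.* Write $v=v_B$.

(a) ⇒ (b). Conditional independence gives $\mathbb E[v(X)\mid T,X']=\mathbb E[v(X)\mid T]=0$. Multiply by $v(X')$ and take expectations.

(b) ⇒ (c). Let $m(\theta)=\mathbb E[v(X)\mid\theta]$. The views are i.i.d. given $\theta$, so

$$\mathbb E[m(\theta)^2]=\mathbb E[v(X)v(X')]\le0,$$

and $m(\theta)=0$. Since $v(X)$ is orthogonal to functions of $T$,

$$\mathbb E[v(X)^2]=\mathbb E[v(X)P(\theta\in B\mid X)]=\mathbb E[v(X)1_B(\theta)]=\mathbb E[m(\theta)1_B(\theta)]=0.$$

Letting $B$ range over a countable generating algebra gives $q_S=P(\theta\in\cdot\mid T)$. So $q_S$ is almost surely constant given $T$, and by uniqueness of the parameter so is $S$. This constant is the mean of the conditional law of $S$, and hence a measurable function $g(T)$.

(c) ⇒ (a). The law of $X'$ given $X$ is $\int l(\cdot\mid\theta)\,q_{g(T)}(d\theta)$, which depends on $X$ only through $T$. □

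### A.2 Multiview Posteriors

*Proof of Proposition 1.*

*Part 1.* By Lemma 1, $\Delta(\psi)=0$, and every $u$ with $\Delta(u)=0$ has $H[S\mid U,X']=0$. So $\psi$ minimises $\mathcal L_\infty$.

Let $t$ be any minimiser. Lemma 1 gives $S=g(T)$, which is the required formula for the posterior. Using first $\Delta(\psi)=0$ and then (3) with $u=\psi$,

$$H[T\mid S]=H[T\mid S,X']\le H[S\mid T,X']=0.$$

So $T=h(S)$ for a measurable $h$. The maps $g$ and $h$ are mutually inverse between the probability-one sets $\{\tau:h(g(\tau))=\tau\}$ and $\{s:g(h(s))=s\}$.

*Part 2.* Let $\beta_0<\beta<\infty$. Since $\mathcal L_{\beta_0}[t_0]=\mathcal L_\beta[t_0]$, every $t\in\mathcal F$ satisfies

$$\mathcal L_\beta[t]=\mathcal L_{\beta_0}[t]+(\beta-\beta_0)\Delta(t)\ge\mathcal L_\beta[t_0]+(\beta-\beta_0)\Delta(t).$$

So $t_0$ minimises $\mathcal L_\beta$, and every minimiser has $\Delta=0$. The cost of a minimiser is then finite and least among encoders with $\Delta=0$. It therefore minimises $\mathcal L_\infty$, and part 1 applies.

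*Part 3.* The value $\Delta(t)$ depends only on how $t$ partitions the views, and there are finitely many partitions. So we can choose a finite $\beta_0$ with $\beta_0\Delta(t)\ge H[S\mid X']$ whenever $\Delta(t)>0$. When $\Delta(t)=0$, Lemma 1 gives $H[T\mid X']\ge H[S\mid X']$. Hence $\psi$ minimises $\mathcal L_{\beta_0}$, and part 2 applies. □

### A.3 InfoNCE

*Proof of Proposition 2.* Fix $B$, write $v=v_B$, and let $t_\epsilon=(t,\sqrt\epsilon\,v)$ for $0<\epsilon\le1$. We have $\mathbb E[v(X)\mid T,\tilde X]=0$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore

$$\mathbb E\big[e^{\epsilon v(X)v(\tilde X)}\mid T,\tilde X\big]\le1+\epsilon^2.$$

Since $t(X)^\top t(\tilde X)$ is a function of $(T,\tilde X)$, replacing $t$ by $t_\epsilon$ raises the second term of (4) by at most $\ln(1+\epsilon^2)\le\epsilon^2$. Thus

$$0\le\mathcal L_{NCE}[t_\epsilon]-\mathcal L_{NCE}[t]\le-\epsilon\,\mathbb E[v(X)v(X')]+\epsilon^2.$$

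Dividing by $\epsilon$ and letting $\epsilon\to0$ gives condition (b) of Lemma 1, so $S=g(T)$. □
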